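# Multi-layer Perceptrons for Functional Data Analysis: Keeping the Modulus of Continuity with Polynomially Many Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection based Functional Multi-Layer Perceptrons (FMLP) with one hidden layer can approximate any continuous functional on a compact subset $K$ of $L^2(\mu)$. We strengthen this property for a class of activation functions that includes the ReLU, the logistic function and $\tanh$. Suppose that the target has a concave modulus of continuity $\omega$ on $K$, and that $M$ balls of radius $r\le\operatorname{diam}K$ centred in $K$ cover $K$. We construct a network which has the *same* modulus $\omega$ on the *whole* of $L^2(\mu)$. Its error on $K$ is at most $7\omega(r)$ once the truncated bases represent $K$ to within $r$. Its number of neurons is polynomial in $M$ and $\operatorname{diam}K/r$, with an absolute (but very large) exponent. No assumption is made on the shape or the dimension of $K$.

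## 1 Introduction

A model for functional data never receives the function that describes an individual. It receives a substitute, for instance a truncated expansion fitted to a few measurements. A useful model must therefore be accurate on the true inputs, and must react moderately when an input is replaced by its substitute. The substitute need not belong to the set of true inputs, so the second requirement also concerns points outside this set.

Conan-Guez and Rossi [4] introduced projection based FMLP and, building on [17], proved that they are universal approximators. Given a continuous $F$ on a compact $K\subset L^2(\mu)$ and a continuous non polynomial activation function, they obtain a network $H$ and a projection $\Pi_n$ such that $H\circ\Pi_n$ is uniformly close to $F$ on $K$. Their argument bounds neither the size nor the sensitivity of $H$. The order $n$ is chosen last, from the unknown modulus of continuity of $H$.

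Later work has addressed size and sensitivity. For Hölder functionals on balls of smooth functions, Mhaskar and Hahm [15] obtained errors that decay like a power of $\log k/\log\log k$ with $k$ parameters. Song et al. [16] reached the same rate with deep ReLU networks, and Lanthaler [12] gave lower bounds in terms of metric entropy. These results do not assert that the network is as regular as its target. Eckstein [5] showed that one hidden layer networks can keep the Lipschitz constant of the target on a bounded subset of a finite dimensional space, with no explicit bound on their size. Hong and Kratsios [7] keep a concave modulus with deep ReLU networks on a cube, with a size exponential in the dimension. For finite data, Bubeck, Li and Nagaraj [3] construct regular one hidden layer networks when the points are generic. Egosi, Yehudai and Shamir [6] robustly fit arbitrary separated points, with a depth that grows with their number.

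In the present paper, we show that one hidden layer gives both guarantees on every compact set, for the activation functions of subsection 2.3. The network has the concave modulus of the target on the whole space, with no loss in the constant. Its size is polynomial in the covering number of $K$ at scale $r$ and in $\operatorname{diam}K/r$. The core of the result concerns finite data. For instance, any 1-Lipschitz values in $[0,1]$ at $M$ points of a Hilbert space can be fitted to within $\delta$ by a globally 1-Lipschitz network whose size is polynomial in $M/\delta$. We know of no earlier bound of this kind for one hidden layer in unrestricted dimension.

Several of our tools are classical. These are McShane's envelopes [14], the random projections of Johnson and Lindenstrauss [8] (applied to network approximation in [9]), Gaussian smoothing, and Barron's passage from Fourier integrals to sampled half-spaces [1,20]. A slight shrinking of the network is used as in [5]. The new ingredient is a family of envelopes for which repeated clipping and smoothing keeps the modulus exactly and needs corrections only near finitely many segments.

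We first recall the model, and then describe the construction. Next we prove the approximation theorems and treat inputs known at random measurement points. We finish with two examples.

## 2 Functional MLP

### 2.1 Networks and Projections

On a real Hilbert space, a *network* with $k$ neurons and activation function $T$ is a map

$$H(g)=\sum_{i=1}^k a_i\,T\big(b_i+\langle w_i,g\rangle\big).$$

On $L^2(\mu)$ this is the one hidden layer FMLP of [4]. As in that paper, we fix two Hilbertian bases $(\phi_i)$ and $(\psi_j)$. We denote by $\Pi_n$ and $Q_p$ the orthogonal projections on $\operatorname{span}(\phi_1,\dots,\phi_n)$ and $\operatorname{span}(\psi_1,\dots,\psi_p)$. The projection based model computes $H(\Pi_n(g))$, with weight functions in the range of $Q_p$.

### 2.2 Moduli of Continuity

A *modulus* is a continuous, concave, non decreasing function $\omega$ on $[0,\infty)$, not identically zero, with $\omega(0)=0$. Such a function is subadditive. We say that $F$ *has modulus* $\omega$ on a set if $|F(g)-F(g')|\le\omega(\|g-g'\|)$ on this set. Every continuous function on a compact set has some modulus. The choices $\omega(t)=Lt$ and $\omega(t)=Lt^\alpha$ give the Lipschitz and Hölder classes.

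We write $\|e\|_*=\sup|e|+\operatorname{Lip}(e)$, where both terms are taken over the whole space.

### 2.3 Activation Functions

We call $T$ *admissible* if some network on $\mathbb R$ based on $T$ has the form $S(t)=\int_{-\infty}^t\beta$, where $\beta$ has bounded variation, $\int\beta=1$ and $\int(1+|t|^{1/2})|\beta(t)|\,dt<\infty$.

For the logistic function, $\tanh$ and $\arctan$, one takes for $S$ an affine function of $T$. For the ReLU, leaky ReLU, softplus and GELU, one takes an affine function of $T(t+1)-T(t)$. Constants are produced by a neuron with zero weight.

Let $\Phi$ be the standard normal distribution function.

**Lemma 1.** *If $T$ is admissible and $0<\gamma\le1$, there is a network $\Phi_\gamma$ on $\mathbb R$ with at most $C_T\gamma^{-3}$ neurons such that $\|\Phi_\gamma-\Phi\|_*\le\gamma$. The constant $C_T$ depends only on $T$.*

*Proof.* In this proof, constants may depend on $T$. For $0<\tau\le1$, Fubini's theorem gives

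$$\int S\Big(\frac{t-b}{\tau}\Big)\,d\Phi(b)=\int\Phi(t-\tau u)\beta(u)\,du .$$

Both $\Phi$ and $\Phi'$ are Hölder of order $1/2$, so this function is within $O(\sqrt\tau)$ of $\Phi$ in $\|\cdot\|_*$.

On the left side, replace $d\Phi$ by the uniform measure on the $k$ quantiles $\Phi^{-1}((j-\frac12)/k)$. The two distribution functions differ by at most $1/k$. The integral of a function of $b$ therefore changes by at most its total variation divided by $k$ (Koksma's inequality). Applying this to $S((t-b)/\tau)$ and to $\tau^{-1}\beta((t-b)/\tau)$, we see that the change is $O(1/(k\tau))$ in $\|\cdot\|_*$. Take $\tau$ of order $\gamma^2$ and $k$ of order $\gamma^{-3}$. ∎

## 3 The Construction

### 3.1 Setting and Difficulties

Throughout this section, $\omega$ is a modulus with $\omega(1)=1$. We are given $M\ge2$ distinct points $x_1,\dots,x_M$ of the Euclidean space $\mathbb R^D$, with $D\le M$, and values $y_i\in[0,1]$ such that $|y_i-y_j|\le\omega(|x_i-x_j|)$. We fix $0<\delta\le1$ and a number $N\ge M/\delta$, and we put

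$$\eta=N^{-5},\qquad d=\lceil160\ln N\rceil,\qquad\theta=10^{-3}.$$

From here to the end of section 4, constants in $O(\cdot)$ are absolute.

Gaussian smoothing keeps the modulus of a function. We shall see that it also makes the function cheap to represent on a ball whose radius is suitably related to the smoothing scale. Two difficulties remain. First, accuracy requires a small scale near the data, while covering the rest of the space requires large scales. Gluing these scales by a partition of unity can increase the modulus. We shall instead alternate clipping and smoothing, which both keep it. Second, in high dimension, isotropic noise changes Euclidean distances too much. We shall therefore measure some distances through a random projection, and adapt the noise to this projection.

### 3.2 Projected Envelopes

Let $A$ be a $d\times D$ matrix with independent centred Gaussian entries of variance $1/(4d)$. We say that $A$ is *faithful* on a subspace if $|v|/4\le|Av|\le|v|$ on this subspace.

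With probability at least $1-2e^{-t^2/2}$, the singular values of a standard Gaussian $d\times j$ matrix lie within $\sqrt j+t$ of $\sqrt d$ [19, section 7.3]. Taking $t=\sqrt d/4$ and using $d\ge32$, we get

$$P(A\text{ is not faithful on }E)\le2\eta\qquad\text{for each fixed subspace }E\text{ with }\dim E\le2.\tag{1}$$

For $i\ne j$, let $u_{ij}=(x_j-x_i)/|x_j-x_i|$. We call $A$ *good* if it is faithful on $\operatorname{span}(u_{ij},u_{ij'})$ for all $i$ and all $j,j'\neq i$. This fails with probability at most $2M^3\eta$. Until Proposition 1, a good matrix $A$ is fixed.

Let $Z$ be a standard Gaussian vector in $\mathbb R^D$, and set

$$B=(I+A^{\mathsf T}A)^{1/2},\qquad\zeta=B^{-1}Z .$$

Since $|Bv|^2=|v|^2+|Av|^2$, the covariance matrices of $\zeta$ and of $A\zeta$ are both bounded by the identity.

Let $\mathcal U$ be the set of unit vectors obtained by normalising the non zero vectors $u_{ij}\pm u_{ij'}$. It contains every $u_{ij}$ and has at most $2M^3$ elements. Define a seminorm and an event by

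$$[v]=\max\Big(|Av|,\ \max_{u\in\mathcal U}|\langle u,v\rangle|\Big),\qquad\mathcal E=\{[\zeta]\le2\sqrt d\}.$$

The event $\mathcal E$ is invariant under $\zeta\mapsto-\zeta$. Gaussian tail bounds in $\mathbb R^d$ and in $\mathbb R$ give

$$P(\mathcal E^c)\le e^{-d/2}+4M^3e^{-2d}\le\eta.\tag{2}$$

For $x\in\mathbb R^D$ and $s>0$, put

$$t_{ij}(x)=\langle u_{ij},x-x_i\rangle,\qquad z_{ij}(x)=\big|A\big(x-x_i-t_{ij}(x)u_{ij}\big)\big|,$$

$$R_{i,s}(x)=\max_{j\ne i}\sqrt{t_{ij}(x)^2+(z_{ij}(x)-s)_+^2}.$$

The function $R_{i,s}$ will replace the distance to $x_i$ in McShane's envelopes. As $t_{ij}(x)+t_{ji}(x)=|x_i-x_j|$, we have

$$R_{i,s}(x)+R_{j,s}(x)\ge|x_i-x_j|.\tag{3}$$

The next lemma is the key point. Away from the lines through $x_i$ and the other data points, halving $s$ absorbs a small perturbation of $x$, up to a linear term.

**Lemma 2.** *Suppose that $z_{ij}(x)\ge s$ for all $j\ne i$. Then there is a unit vector $u^*$ such that*

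$$R_{i,s}(x+v)\le R_{i,s/2}(x)+\langle u^*,v\rangle\qquad\text{whenever }[v]\le\theta s .$$

*Proof.* For $j\ne i$, choose $u_j=\pm u_{ij}$ so that $t_j=\langle u_j,x-x_i\rangle\ge0$. Put

$$z_j=z_{ij}(x),\qquad a_j=z_j-s/2,\qquad r_j=\sqrt{t_j^2+a_j^2},\qquad b_j=a_j/r_j .$$

Then $a_j\ge z_j/2\ge s/2$ and $R_{i,s/2}(x)=\max_jr_j$. Let $l$ be an index that minimises $b_j$, and let $u^*=u_l$.

We first compare the directions. The triangle inequality gives $|A(t_ju_j-t_lu_l)|\le z_j+z_l\le2(a_j+a_l)$. Since $A$ is good, $|t_ju_j-t_lu_l|\le8(a_j+a_l)$. The decomposition

$$t_ju_j-t_lu_l=\tfrac12(t_j+t_l)(u_j-u_l)+\tfrac12(t_j-t_l)(u_j+u_l)$$

is orthogonal, so $(t_j+t_l)|u_j-u_l|\le16(a_j+a_l)$. Using $r_j\le t_j+a_j$ and $|u_j-u_l|\le2$, we obtain

$$|u_j-u_l|\le18\,\frac{a_j+a_l}{r_j+r_l}\le18\,b_j.\tag{4}$$

Now let $[v]\le\theta s$, fix $j$, and put $\tau=\langle u_j,v\rangle$. We have $|\tau|\le\theta s$ and $z_{ij}(x+v)\le z_j+|Av|+|\tau||Au_j|\le z_j+2\theta s$. Hence $a'=(z_{ij}(x+v)-s)_+$ satisfies $0\le a'\le a_j-s/4$.

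The term of index $j$ in $R_{i,s}(x+v)$ is $r'=\sqrt{(t_j+\tau)^2+a'^2}$. Since $0\le r_j-t_j\le a_j$,

$$(r_j+\tau)^2-r'^2=a_j^2-a'^2+2\tau(r_j-t_j)\ge\frac{a_js}4-2\theta a_js\ge\frac{a_js}5 .$$

Also $0<r_j+\tau\le2r_j$. It follows that $r'\le r_j+\tau$, and division by $r_j+\tau+r'\le4r_j$ gives

$$r'\le r_j+\tau-b_js/20 .$$

By (4) and the definition of $[v]$, we have $\tau\le\langle u^*,v\rangle+18\theta b_js$. As $18\theta<1/20$, we get $r'\le r_j+\langle u^*,v\rangle$. Take the maximum over $j$. ∎

### 3.3 Clipping and Smoothing

Let $J=\lceil\log_2(1/\delta)\rceil$. For $0\le\ell\le J$, put $s_\ell=2^{-\ell}$, $\sigma_\ell=\theta s_\ell/(2\sqrt d)$ and

$$U_\ell=\min_i\big(y_i+\omega(R_{i,s_\ell})\big)+\ell\eta,\qquad L_\ell=\max_i\big(y_i-\omega(R_{i,s_\ell})\big)-\ell\eta .$$

By (3) and subadditivity, $L_\ell\le U_\ell$. Starting from $f_0=0$, define

$$\bar f_\ell=\max\big(L_\ell,\min(f_\ell,U_\ell)\big),\qquad f_{\ell+1}(x)=\mathbb E\,\bar f_\ell(x+\sigma_\ell\zeta).$$

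All these functions take values in $[0,1]$, because $U_\ell\ge0$ and $L_\ell\le1$. By construction,

$$|\bar f_\ell(x)-y_i|\le\omega(R_{i,s_\ell}(x))+\ell\eta\qquad\text{for all }x\text{ and }i.\tag{5}$$

We write $f^A=f_{J+1}$ for the final function, and $h_\ell=\bar f_\ell-f_\ell$ for the correction made at level $\ell$.

**Lemma 3.** *The following statements hold.*

1. *If $h_\ell(x)\ne0$, there are $i\ne j$ with $|t_{ij}(x)|\le1$ and $z_{ij}(x)\le2s_\ell$.*
2. *For each $i$, $|f^A(x_i)-y_i|\le\omega(\delta)+(J+1)\eta$.*
3. *Let $v\in\mathbb R^D$. If $A$ is faithful on the span of $v-\langle u_{ij},v\rangle u_{ij}$ for each pair $i\ne j$, then $|f^A(x+v)-f^A(x)|\le\omega(|v|)$ for all $x$.*

*Proof.* 1. If $h_\ell(x)\ne0$, there is an $i$ such that

$$|f_\ell(x)-y_i|>\omega(R_{i,s_\ell}(x))+\ell\eta.\tag{6}$$

The left side is at most $1=\omega(1)$, so $R_{i,s_\ell}(x)<1$. Thus $|t_{ij}(x)|\le1$ and $z_{ij}(x)\le1+s_\ell$ for every $j\ne i$. This settles the case $\ell=0$.

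Let $\ell\ge1$, and suppose that $z_{ij}(x)>2s_\ell=s_{\ell-1}$ for every $j\ne i$. Put $R=R_{i,s_{\ell-1}}(x+\sigma_{\ell-1}\zeta)$. On $\mathcal E$ we have $[\sigma_{\ell-1}\zeta]\le\theta s_{\ell-1}$, so Lemma 2 applies. Its linear term has integral zero on the symmetric event $\mathcal E$. Hence $\mathbb E(R\mathbf 1_{\mathcal E})\le R_{i,s_\ell}(x)$. By (5), (2) and Jensen's inequality,

$$|f_\ell(x)-y_i|\le\mathbb E\,\omega(R\mathbf 1_{\mathcal E})+(\ell-1)\eta+P(\mathcal E^c)\le\omega(R_{i,s_\ell}(x))+\ell\eta .$$

This contradicts (6).

2. On $\mathcal E$, the point $x=x_i+\sigma_J\zeta$ satisfies $|t_{ij}(x)|\le\theta s_J$ and $z_{ij}(x)\le2\theta s_J$. So $R_{i,s_J}(x)\le\theta s_J\le\delta$. Apply (5) and (2).

3. Under the hypothesis, translation by $v$ moves each pair $(t_{ij},z_{ij})$ by at most $|v|$ in the Euclidean plane. It therefore changes each $R_{i,s}$ by at most $|v|$, and each $\omega(R_{i,s})$ by at most $\omega(|v|)$. The property $\sup_x|f(x+v)-f(x)|\le\omega(|v|)$ is preserved by adding constants, by taking minima and maxima, and by averaging translates. ∎

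### 3.4 Representation by Half-spaces

A *mixture of mass at most $V$* is a function

$$x\mapsto\int\mathbf 1\{\langle u,x\rangle\ge b\}\,\lambda(du,db),$$

where $\lambda$ is a signed measure on $S^{D-1}\times\mathbb R$ of total variation at most $V$. This class is invariant under invertible affine changes of the variable $x$.

**Lemma 4.** *For each integer $q\ge1$ there is a function $\chi:\mathbb R^D\to[0,1]$ with the following properties.*

1. *If $|\xi|^2\le q/2$, then $\chi(\xi)\ge1-e^{-q/4}$.*
2. *For each Borel function $h:\mathbb R^D\to[-1,1]$, the function $G(\xi)=\chi(\xi)\,\mathbb E\,h(\xi+Z)$ is within $e^{-q}$ of a mixture of mass $e^{O(q)}$, uniformly on $\mathbb R^D$.*

*Proof.* Put $\tau=e^{-|\xi|^2/(2q)}$ and

$$\chi(\xi)=\sum_{j=q}^{2q}\binom{2q}j\tau^j(1-\tau)^{2q-j}=\sum_{j=q}^{2q}c_j\tau^j,\qquad\text{so that}\quad\sum_j|c_j|\le9^q .$$

This is a binomial tail probability. If $|\xi|^2\le q/2$, then $\tau\ge3/4$, and Hoeffding's inequality gives the first property.

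Let $\kappa(\xi)=\mathbb E\,h(\xi+Z)$. A change of variable gives

$$\tau^q\kappa(\xi)=\mathbb E\big(h(Z)\,e^{\langle Z,\xi\rangle-|\xi|^2}\big).$$

The two families of random variables $e^{\langle Z,\xi\rangle-|\xi|^2}$ and $e^{\mathrm i\langle Z,\xi\rangle}$, indexed by $\xi$, have the same $L^2$ inner products, namely $e^{-|\xi-\xi'|^2/2}$. So $e^{\mathrm i\langle Z,\xi\rangle}\mapsto\tau^q\kappa(\xi)$ extends to a linear form of norm at most 1. By the Riesz theorem, $\tau^q\kappa(\xi)=\mathbb E(\tilde h(Z)e^{\mathrm i\langle Z,\xi\rangle})$ for some $\tilde h$ with $\mathbb E|\tilde h(Z)|^2\le1$. Each $\tau^{j-q}$ is the characteristic function of a probability measure. Hence

$$G(\xi)=\int e^{\mathrm i\langle w,\xi\rangle}\,\nu(dw),\qquad|\nu|(\mathbb R^D)\le9^q .$$

As $G$ is a Schwartz function, $\nu$ has a density, given by Fourier inversion.

We now localise the plane waves. From $|\kappa|\le1$ and $|\nabla\kappa|\le1$ we get

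$$|\langle\xi,\nabla G(\xi)\rangle|\le9^q(2|\xi|^2+|\xi|)e^{-|\xi|^2/2}\le3\cdot9^q .$$

Let $\alpha=e^{-q}9^{-q}/6$. Then $G(\xi)$ is within $3\alpha9^q$ of

$$\frac1\alpha\int_1^{1+\alpha}G(a\xi)\,da=\int\Theta(\langle w,\xi\rangle)\,\nu(dw),\qquad\text{where }\Theta(t)=\frac1\alpha\int_1^{1+\alpha}e^{\mathrm iat}\,da .$$

We have $|\Theta'|\le2$ and $|\Theta(t)|\le2/(\alpha|t|)$. Put $\Lambda=2/\alpha^2$, so that $|\Theta(t)|\le\alpha$ for $|t|\ge\Lambda$. For every real $t$, it follows that

$$\Big|\Theta(t)-\int_{-\Lambda}^{\Lambda}\mathbf 1\{t\ge b\}\,\Theta'(b)\,db\Big|\le3\alpha .$$

Substitute this integral for $\Theta$ and take real parts. We obtain a mixture of mass at most $4\Lambda9^q=e^{O(q)}$, within $6\alpha9^q=e^{-q}$ of $G$. ∎

We now let $A$ be random again, and define $f(x)=\mathbb E_A\big(\mathbf 1\{A\text{ good}\}\,f^A(x)\big)$.

**Proposition 1.** *For all $x,x'$ and $i$,*

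$$|f(x)-f(x')|\le\omega(|x-x'|)+O(N^{-2}),\qquad|f(x_i)-y_i|\le\omega(\delta)+O(N^{-2}).$$

*Moreover, $f$ is within $O(N^{-2})$ of a mixture of mass $N^{O(1)}$, uniformly on $\mathbb R^D$.*

*Proof.* Recall that $0\le f^A\le1$. By (1), the hypothesis of Lemma 3(3) fails for a given $v$ with probability at most $2M^2\eta$. This gives the first inequality. The second follows from Lemma 3(2), because $A$ is good with probability at least $1-2M^3\eta$.

For the last claim, fix a good $A$. Unfolding the recursion gives

$$f^A(x)=\sum_{\ell=0}^J\mathbb E\,h_\ell(x+\bar\sigma_\ell\zeta),\qquad\bar\sigma_\ell^2=\sigma_\ell^2+\dots+\sigma_J^2,$$

and $\sigma_\ell\le\bar\sigma_\ell\le2\sigma_\ell$.

Call *centres of level $\ell$* the points $x_i+tu_{ij}$ with $t\in s_\ell\mathbb Z\cap[-1,1]$, listed in a fixed order. They do not depend on $A$. Their number, summed over all levels, is at most $6M^22^J\le12N^2$. If $h_\ell(x)\ne0$, then Lemma 3(1) and $|Au_{ij}|\le1$ give a centre $c$ of level $\ell$ with $|A(x-c)|\le3s_\ell$. Assigning $x$ to the first such centre, we get a Borel decomposition

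$$h_\ell=\sum_ch_{\ell,c},\qquad|h_{\ell,c}(x)|\le\mathbf 1\{|A(x-c)|\le3s_\ell\}.$$

Thus $f^A$ is the sum of at most $12N^2$ pieces $P_{\ell,c}(x)=\mathbb E\,h_{\ell,c}(x+\bar\sigma_\ell\zeta)$.

In the variable $\xi=B(x-c)/\bar\sigma_\ell$, a piece has the form $\mathbb E\,h(\xi+Z)$ with $|h|\le1$. Apply Lemma 4 with $q=4096\,d/\theta^2$. Then $\chi(\xi)P_{\ell,c}(x)$ is within $e^{-q}\le\eta$ of a mixture of mass $e^{O(d)}=N^{O(1)}$.

It remains to bound $(1-\chi(\xi))|P_{\ell,c}(x)|$, which never exceeds 1. Fix $x$, and suppose that $A$ is also faithful on the span of $x-c$. There are two cases.

- If $|x-c|\le16s_\ell$, then $|\xi|^2\le512s_\ell^2/\sigma_\ell^2=q/2$. So $1-\chi(\xi)\le e^{-q/4}\le\eta$.
- If $|x-c|>16s_\ell$, then $|A(x-c)|>4s_\ell$. On $\mathcal E$ we have $\bar\sigma_\ell|A\zeta|\le2\theta s_\ell$, and therefore $h_{\ell,c}(x+\bar\sigma_\ell\zeta)=0$. So $|P_{\ell,c}(x)|\le\eta$.

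By (1), the extra assumption on $A$ fails with probability at most $2\eta$. At each fixed $x$, the difference between a piece and its mixture, integrated over the good matrices, is therefore at most $4\eta$ in absolute value.

The measures that define these mixtures are given by explicit integrals of functions that are jointly Borel in $(A,x)$, so they can be integrated with respect to $A$. Summing over the pieces and integrating, we obtain one mixture of mass $N^{O(1)}$. It is within $48N^2\eta$ of $f$ at every $x$. ∎

## 4 Theoretical Results

In the following statements, $C$ is an absolute constant and $C_T$ depends only on $T$. Their values may change from one statement to the next.

### 4.1 Finite Data

**Theorem 1.** *Let $T$ be admissible, let $\omega$ be a modulus with $\omega(1)=1$, and let $0<\delta\le1$. Let $x_1,\dots,x_M$ be points of a real Hilbert space, and let $y_i\in[0,1]$ satisfy $|y_i-y_j|\le\omega(\|x_i-x_j\|)$. Then there is a network $H$ with at most $C_T(M/\delta)^C$ neurons which has modulus $\omega$ on the whole space and satisfies $|H(x_i)-y_i|\le3\omega(\delta)$ for all $i$.*

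*Proof.* We may assume that the points are distinct and that $M\ge2$. A network with weights in the span of the $x_i$ depends only on the orthogonal projection of its input on this span. It is therefore enough to work in $\mathbb R^D$ with $D\le M$. We use the notations of section 3, and choose $N$ at the end.

Put $f^\circ(x)=\inf_{x'}\big(f(x')+\omega(|x-x'|)\big)$. This function has modulus $\omega$, and it is within $O(N^{-2})$ of $f$ by Proposition 1. So it is within $O(N^{-2})$ of a mixture of mass at most $V$, where $1\le V\le N^{O(1)}$.

We sample this mixture. For a class of sets of VC dimension at most $D+1$, the expected uniform distance between a probability measure and the empirical measure of $k$ independent draws is $O(\sqrt{(D+1)/k})$ [19, Theorem 8.3.23]. The sets $\{(u,b):\langle u,x\rangle\ge b\}$, indexed by $x\in\mathbb R^D$, form such a class. Apply the bound to the normalised positive and negative parts of the mixing measure. We get a sum of $O(MV^2N^4)$ terms,

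$$W(x)=\sum_ja_j\mathbf 1\{\langle u_j,x\rangle\ge b_j\},\qquad|u_j|=1,\quad\sum_j|a_j|\le V,$$

such that $\sup_{\mathbb R^D}|W-f^\circ|=O(N^{-2})$.

Next we smooth both functions:

$$\tilde f(x)=\mathbb E f^\circ(x+Z/N),\qquad\widetilde W(x)=\mathbb E\,W(x+Z/N)=\sum_ja_j\Phi\big(N(\langle u_j,x\rangle-b_j)\big).$$

The function $\tilde f$ has modulus $\omega$. By Jensen's inequality, $|\tilde f-f^\circ|\le\omega(\sqrt D/N)\le\omega(\delta)$. For a bounded Borel function $e$, the gradient of $\mathbb E\,e(x+Z/N)$ is $N\,\mathbb E(Z\,e(x+Z/N))$, whose norm is at most $N\sup|e|$. Hence $\|\widetilde W-\tilde f\|_*=O(1/N)$.

In $\widetilde W$, replace $\Phi$ by the network of Lemma 1 with $\gamma=1/(VN^2)$. This gives a network $H_1$ with at most $C_TN^{O(1)}$ neurons such that, for an absolute constant $C_1\ge1$,

$$\|H_1-\tilde f\|_*\le C_1/N,\qquad|H_1(x_i)-y_i|\le2\omega(\delta)+C_1/N .$$

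Since $\omega$ is concave and non decreasing with $\omega(1)=1$, we have $\omega(t)\ge\min(t,1)$. So $H_1-\tilde f$ has modulus $(2C_1/N)\omega$. The network $H=H_1/(1+2C_1/N)$ therefore has modulus $\omega$, and $|H(x_i)-y_i|\le2\omega(\delta)+3C_1/N$. Finally, take $N=3C_1M/\delta$ and use $\delta\le\omega(\delta)$. ∎

### 4.2 Universal Approximation

For a non empty compact set $K$, let $M(r)$ be the least number of closed balls of radius $r$, centred in $K$, that cover $K$. Our main result is the following.

**Theorem 2.** *Let $T$ be admissible, let $K\subset L^2(\mu)$ be compact and non empty, and let $F$ have modulus $\omega$ on $K$. Let $0<r\le\Delta$, where $\omega(\Delta)\ge\max_KF-\min_KF$; this last condition holds whenever $\Delta\ge\operatorname{diam}K$. For each $p\geq1$ there is a one hidden layer FMLP $H$, with weight functions in $\operatorname{span}(\psi_1,\dots,\psi_p)$ and at most*

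$$C_T\big(M(r)\,\Delta/r\big)^C$$

*neurons, which has modulus $\omega$ on the whole of $L^2(\mu)$ and satisfies*

$$|H(g')-F(g)|\le5\omega(r)+\omega\big(\|g'-g\|+\|g-Q_pg\|\big)\qquad\text{for all }g\in K,\ g'\in L^2(\mu).\tag{7}$$

*In particular, suppose that*

$$\sup_{g\in K}\|g-\Pi_n(g)\|\le r\qquad\text{and}\qquad\sup_{g\in K}\|g-Q_pg\|\le r,\tag{8}$$

*as is the case for all large $n$ and $p$. Then $|H(\Pi_n(g))-F(g)|\le7\omega(r)$ for each $g\in K$.*

*Proof.* Let $g_1,\dots,g_{M(r)}$ be the centres of a minimal cover. Apply Theorem 1 with the modulus $t\mapsto\omega(\Delta t)/\omega(\Delta)$ and

$$x_i=g_i/\Delta,\qquad y_i=\big(F(g_i)-\min_KF\big)/\omega(\Delta),\qquad\delta=r/\Delta .$$

Undoing the normalisation gives a network $H_0$ of modulus $\omega$ with $|H_0(g_i)-F(g_i)|\le3\omega(r)$. Both $H_0$ and $F$ have modulus $\omega$, so $|H_0-F|\le5\omega(r)$ on $K$.

Let $H=H_0\circ Q_p$. This is the network obtained by replacing each weight function $w$ by $Q_pw$, and it still has modulus $\omega$. Inequality (7) follows from $\|Q_pg'-g\|\le\|g'-g\|+\|g-Q_pg\|$. The projections converge to the identity uniformly on compact sets, so (8) holds for large $n$ and $p$. The last claim follows from (7) and $\omega(2r)\le2\omega(r)$. ∎

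The orders $n$ and $p$ in (8) depend on $K$, $r$ and the bases, and no longer on the network. If $K$ is connected and $\omega(t)=Lt$, then $F(K)$ is an interval covered by $M(r)$ intervals of length $2Lr$. One may then take $\Delta=2rM(r)$, and the size is polynomial in the covering number alone.

Theorem 2 also implies Corollary 1 of [4] for every continuous non polynomial $T$. Indeed, apply it with the ReLU, and approximate the ReLU uniformly on a large enough interval by a network based on $T$, which is possible by [13]. For such a general $T$ we claim neither the size bound nor the exact modulus.

### 4.3 Inputs Known at Measurement Points

Assume now that $\mu$ is a probability measure, and that $g$ is observed without noise at $m$ independent points $X_1,\dots,X_m$ of law $\mu$. As in [4], let $\widehat\Pi_n(g)^m$ be a least squares fit in $\operatorname{span}(\phi_1,\dots,\phi_n)$. Because $H$ has modulus $\omega$ outside $K$ as well, the number of measurements needed does not depend on its size or its weights.

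**Corollary 1.** *In the setting of Theorem 2, assume (8), and assume that $\sum_{i\le n}\phi_i^2\le\kappa_n$ almost everywhere. For each $g\in K$, with probability at least $1-ne^{-m/(8\kappa_n)}-4\kappa_n/m$,*

$$|H(\widehat\Pi_n(g)^m)-F(g)|\le8\omega(r).$$

*Proof.* Write $\phi=(\phi_1,\dots,\phi_n)^{\mathsf T}$ and

$$\Gamma=\frac1m\sum_j\phi(X_j)\phi(X_j)^{\mathsf T},\qquad Y=\frac1m\sum_j\phi(X_j)\,(g-\Pi_n(g))(X_j).$$

The matrix $\Gamma$ has mean $I$, and is a sum of independent positive semidefinite matrices of norm at most $\kappa_n/m$. By the matrix Chernoff inequality [18], its smallest eigenvalue is at least $1/2$, except with probability at most $ne^{-m/(8\kappa_n)}$. The vector $Y$ is centred and $\mathbb E|Y|^2\le\kappa_nr^2/m$. So $|Y|\le r/2$, except with probability at most $4\kappa_n/m$.

When both bounds hold, $\widehat\Pi_n(g)^m-\Pi_n(g)$ has coordinates $\Gamma^{-1}Y$ and norm at most $r$. Apply (7) and $\omega(3r)\le3\omega(r)$. ∎

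## 5 Two Examples

### 5.1 Discrimination

If two examples from different classes are at distance $2\rho$, no classifier can be correct on the closed balls of radius $\rho$ around both. One hidden layer approaches this limit at polynomial cost.

**Corollary 2.** *Let $T$ be admissible, $\rho>0$ and $0<\epsilon<1$. Let $g_1,\dots,g_M\in L^2(\mu)$ have labels $\pm1$, and suppose that examples with different labels are at distance at least $2\rho$. Then some network with at most $C_T(M/\epsilon)^C$ neurons has, for each $i$, the sign of the label of $g_i$ on the whole ball of centre $g_i$ and radius $(1-\epsilon)\rho$.*

*Proof.* Code the labels as $y_i\in\{0,1\}$. Apply Theorem 1 with $x_i=g_i/(2\rho)$, $\omega(t)=t$ and $\delta=\epsilon/7$. On the ball around $g_i$,

$$|H(g/(2\rho))-y_i|\le3\epsilon/7+(1-\epsilon)/2<1/2 .$$

So $g\mapsto H(g/(2\rho))-1/2$ has the required signs. ∎

### 5.2 Sobolev Ellipsoids

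For $s>0$, let $K_s=\{g:\sum_ii^{2s}\langle g,\phi_i\rangle^2\le1\}$. On these sets, keeping the modulus does not change the order of the best error. The rate has no $\log\log$ factor of the kind found in [15,16].

**Corollary 3.** *Let $T$ be the ReLU and $\omega(t)=t^\alpha$ with $0<\alpha\le1$. Consider the worst case, over all $F$ with modulus $\omega$ on $K_s$, of the best uniform error on $K_s$ of a projection based FMLP with $k$ neurons ($n$ and $p$ being free). As $k\to\infty$, this error is of exact order $(\log k)^{-s\alpha}$, whether or not the network is required to have modulus $\omega$ on $L^2(\mu)$.*

*Proof.* Here constants may depend on $s$ and $\alpha$. The classical entropy estimate for ellipsoids is $\log M(r)=O(r^{-1/s})$ [10,11]. The upper bound follows from Theorem 2, with $\Delta=2$ and $r$ a large enough multiple of $(\log k)^{-s}$.

For the lower bound, let $D=\lceil2\log_2k\rceil$ and $\rho=D^{-s}$. The set $K_s$ contains the ball of radius $\rho$ of $\operatorname{span}(\phi_1,\dots,\phi_D)$. By comparison of volumes, this ball contains $2^D\ge k^2$ points at mutual distances at least $\rho/2$. Any choice of values $\pm\frac12(\rho/2)^\alpha$ at these points has modulus $\omega$, and extends to $K_s$ with the same modulus [14].

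If the worst case error were below $\frac12(\rho/2)^\alpha$, ReLU networks with $k$ neurons on $\mathbb R^D$ would shatter these points. Their VC dimension is $O(kD\log(kD))$ [2], which is less than $k^2$ for large $k$. ∎

## 6 Conclusion

For admissible activation functions, projection based FMLP with one hidden layer approximate a continuous functional on any compact set while keeping its concave modulus of continuity on the whole input space. The number of neurons is polynomial in the covering number and in $\Delta/r$. The truncation orders can be chosen before the network is built, and so can the number of measurement points when the basis functions are bounded.

These are existence results, and they say nothing about training. The exponent $C$ given by the proof is far too large for practical use. Its best value remains to be found, and so does the answer for vector valued targets, where clipping between two envelopes is no longer available.
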